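# Generalized continuation Newton flows and the square completion of the underdetermined system

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether an underdetermined system of $m$ equations in $n$ unknowns, with a Lipschitz continuous and uniformly surjective Jacobian matrix, always consists of the first $m$ equations of a square system with the same two properties. The answer is negative for all $m<n$, even if the global condition number $\kappa$ of the system is arbitrarily close to one. Moreover, the order of the loss is determined. For $\kappa$ near one, a generalized continuation Newton flow constructs a square completion whose condition number grows at most like $\|x\|^{C_n(\kappa-1)}$, and an exponent of order $\kappa-1$ cannot be avoided. Furthermore, a uniquely solvable completion exists in all dimensions when $\kappa<2/\sqrt3$, whereas the finiteness of $\kappa$ guarantees one if and only if $n-m\le2$.

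## 1 Introduction

Many computations, such as the consistent initialization of differential-algebraic equations and the restoration of feasibility in constrained optimization, lead to a system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^m,\quad 1\le m<n. \tag{1}$$

We write $J=F'$, $k=n-m$ and $Z=F^{-1}(0)$. All norms are Euclidean or induced, and $F$ is always $C^\infty$.

There are two ways to handle the $k$ spare unknowns. The first keeps them and follows the generalized Newton flow [20]

$$\frac{dx}{dt}=-J(x)^+F(x), \tag{2}$$

where $J^+=J^T(JJ^T)^{-1}$. Luo and Xiao [11] discretize this flow with a trust-region time step. Their analysis uses the standard assumptions, whose global form is

$$\sigma_{\min}(J(x))\ge c_\sigma>0,\qquad \|J(x)-J(y)\|\le L\|x-y\|\qquad(x,y\in\mathbb R^n). \tag{3}$$

Here $\sigma_{\min}$ is the $m$-th singular value. The second way appends $k$ equations, such as phase or arclength conditions [1], and solves a square system. We call any continuous map $H=(F,G):\mathbb R^n\to\mathbb R^n$ a *completion* of $F$.

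The underdetermined test problems of [11] are produced by the reverse operation, which deletes the last equations of a square system. This operation preserves (3). It is therefore natural to ask whether it produces every example:

> Does every underdetermined system satisfying (3) have a completion satisfying (3)? If not, how good can a completion be?

A positive answer would make the underdetermined theory a special case of the square one. Simple examples support it. For $F(x)=x_2-x_1^2$, the linear choice $G=x_1$ makes $\|H'(x)^{-1}\|$ unbounded, but the completion with $G=x_1\sqrt{1+x_1^2}$ satisfies (3).

Locally, one can append orthonormal coordinates on $\ker J(x_0)$. Dewaele and Vannieuwenhoven [6] compare the local condition number of an underdetermined problem with those of its well-posed refinements. Globally, the first condition in (3) makes $F$ a trivial fibration [16]. If $J$ is also bounded, then $F$ is a Lipschitz quotient mapping in the sense of [3]. Azzam and Schul [2] straighten Lipschitz maps by bi-Lipschitz changes of variables, but only on a large subset of a bounded domain.

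The closest work is that of Boumal, Criscitiello and Rebjock [4]. They prove that a smooth Polyak–Łojasiewicz function is a quadratic in suitable coordinates exactly when its solution set is diffeomorphic to a Euclidean space, and that every contractible manifold occurs as a solution set. These statements assert neither Lipschitz bounds for the examples nor bounds for the change of coordinates. Our question concerns such bounds.

We define the global condition number by

$$\kappa(F)=\frac{\sup_x\|J(x)\|}{\inf_x\sigma_{\min}(J(x))}.$$

We define the *growth exponent* $\gamma(F)$ as the infimum of all $\gamma\ge0$ for which some completion $H$ is a $C^1$ diffeomorphism of $\mathbb R^n$ with

$$\|H'(x)\|\,\|H'(x)^{-1}\|=O\big((1+\|x\|)^\gamma\big). \tag{4}$$

For systems satisfying (3), we obtain the following answers.

1. If $\kappa(F)=1$, then $F$ is affine. For all $m<n$ and $\kappa>1$, some $F$ with $\kappa(F)\le\kappa$ has no completion satisfying (3) (Theorem 3).
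2. There are positive constants $c$, $c_n$ and $C_n$ such that (Theorems 1 and 3)
$$c(\kappa-1)\le\sup_{\kappa(F)\le\kappa}\gamma(F)\le C_n(\kappa-1)\qquad(1\le\kappa\le1+c_n). \tag{5}$$
3. If $\kappa(F)<2/\sqrt3$, then some completion is a homeomorphism of $\mathbb R^n$, whatever $m$ and $n$ are (Theorem 2).
4. For $k\le2$, some completion is always a diffeomorphism. For every $k\ge3$, some $F$ with $\kappa(F)<\infty$ has no bijective completion (Theorem 4).

The article proceeds as follows. Section 2 introduces the two continuation flows that we use. Section 3 analyzes them and proves the positive results. Section 4 constructs the problems that give the negative results, and Section 5 concludes.

## 2 Continuation Newton flows

In Sections 2 and 3, $F$ satisfies (3). Multiplying $F$ by a constant and then replacing it by $\lambda F(x/\lambda)$, we assume that

$$\inf_x\sigma_{\min}(J(x))=1,\qquad L\le1.$$

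These changes preserve $\kappa=\kappa(F)$ and $\gamma(F)$.

### 2.1 The generalized Newton flow and its limit map

The following property is known. We include its short proof.

**Property 1** (see [16, 20]). *For all $x\in\mathbb R^n$ and $y\in\mathbb R^m$, there is a point $p$ with*

$$F(p)=F(x)+y,\qquad\|p-x\|\le\|y\|. \tag{6}$$

*The solution of (2) starting from $x$ converges to a point $\Phi(x)\in Z$, and*

$$\|\Phi(x)-x\|\le\|F(x)\|. \tag{7}$$

*The map $(F,\Phi):\mathbb R^n\to\mathbb R^m\times Z$ is a diffeomorphism. In particular, $Z$ is a contractible $k$-manifold.*

**Proof.** The vector field $J(x)^+y$ has norm at most $\|y\|$. Hence its flow $\varphi_y^s$ exists for all $s$, and $F(\varphi_y^s(x))=F(x)+sy$. The point $p=\varphi_y^1(x)$ satisfies (6). The solution of (2) is $\varphi_{F(x)}^{\,e^{-t}-1}(x)$. Its limit $\Phi(x)$ is the value of this flow at $s=-1$, which gives (7). Finally, $(y,z)\mapsto\varphi^1_y(z)$ is a smooth inverse of $(F,\Phi)$. ∎

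**Remark 1.** If a completion $H$ is a homeomorphism of $\mathbb R^n$, then $G|_Z:Z\to\mathbb R^k$ is a homeomorphism. Conversely, a homeomorphism $g:Z\to\mathbb R^k$ gives such a completion, namely $(F,g\circ\Phi)$. The same holds for diffeomorphisms. Contractible manifolds of dimension $k\le2$ are diffeomorphic to $\mathbb R^k$, so in this case some completion is a diffeomorphism.

### 2.2 The deviation from an affine map

For a random vector $X$, we write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The next inequality underlies both positive results, and it does not involve the dimensions.

**Property 2.** *Assume that $\kappa<\infty$ and that $X$ takes finitely many values in $\mathbb R^n$. Then*

$$\|F(\mathbb EX)-\mathbb EF(X)\|^2\le(1-\kappa^{-2})\big(\kappa^2\operatorname{Var}X-\operatorname{Var}F(X)\big). \tag{8}$$

*In particular, $F$ is affine if $\kappa=1$.*

**Proof.** Let $z=\mathbb EX$ and $d=F(z)-\mathbb EF(X)$. For $s\ge0$, (6) gives a point $p$ with $F(p)=F(z)+sd$ and $\|p-z\|\le s\|d\|$. Taking expectations in $\|F(p)-F(X)\|^2\le\kappa^2\|p-X\|^2$, we obtain

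$$(1+s)^2\|d\|^2+\operatorname{Var}F(X)\le\kappa^2\big(s^2\|d\|^2+\operatorname{Var}X\big).$$

If $\kappa>1$, the choice $s=1/(\kappa^2-1)$ gives (8). If $\kappa=1$, letting $s\to\infty$ gives $d=0$. ∎

### 2.3 The continuation flow with respect to the smoothing radius

Fix a smooth even probability density $\beta$ supported in the unit ball, and consider the homotopy

$$F_t(x)=\int F(x+ty)\beta(y)\,dy\qquad(t\ge0).$$

We write $J_t=F_t'$ and $\dot F_t=\partial_tF_t$. The minimum-norm velocity that keeps $F_t(x(t))$ constant is

$$\frac{dx}{dt}=V_t(x):=-J_t(x)^+\dot F_t(x). \tag{9}$$

This is Moser's deformation method [13] with the Moore–Penrose inverse. If $\Psi_t$ denotes the flow of (9) from time $0$ to time $t$, then

$$F_t\circ\Psi_t=F. \tag{10}$$

For large $t$, the map $F_t$ is nearly affine on large balls. Thus $\Psi_t$ nearly linearizes $F$, and it remains to estimate its distortion.

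## 3 Completion analysis

We first analyze (9) for $\kappa$ close to one. Up to the end of the proof of Theorem 1, we set $\varepsilon=\sqrt{\kappa^2-1}$ and assume $0<\varepsilon\le\varepsilon_n$, where $\varepsilon_n\le1$ is sufficiently small. The letter $C$ denotes constants depending only on $n$, and $D$ denotes differentiation with respect to $x$.

**Lemma 1.** *For $t>0$, we have $\|J_t\|\le2$, $\|J_t^+\|\le2$, $\|\dot F_t\|\le C\varepsilon$, and*

$$\|DJ_t\|+\|D\dot F_t\|\le\frac{C\varepsilon}{t+\varepsilon},\qquad \|D^2J_t\|+\|D^2\dot F_t\|\le\frac{C\varepsilon}{t^2}. \tag{11}$$

**Proof.** Fix $x_0$ and $t$. Take a regular simplex circumscribed about the ball $B(x_0,2t)$, and let $A$ be the affine map that agrees with $F$ at its vertices. Every point of the simplex is the mean of a random vertex. Hence (8) gives

$$\|F-A\|\le C\varepsilon t\quad\text{on }B(x_0,2t). \tag{12}$$

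Since $\beta$ is even, smoothing does not change $A$. Thus

$$F_t(x)-A(x)=\int(F-A)(z)\,t^{-n}\beta\big((z-x)/t\big)\,dz.$$

We differentiate the kernel and use (12). Every derivative of this expression of order $j\le3$ in $(t,x)$ has norm at most $C\varepsilon t^{1-j}$ at $(t,x_0)$. This gives the bound for $\dot F_t$, the second estimate in (11), the first one with $t$ in the denominator, and $\|J_t(x_0)-A'\|\le C\varepsilon$. Since $L\le1$, we also have $\|DJ_t\|,\|D\dot F_t\|\le1$, which completes (11).

For a unit vector $u\in\mathbb R^m$, (6) gives $p$ with $\|p-x_0\|\le t$ and $F(p)-F(x_0)=tu$. From (12), we obtain $u^TA'(p-x_0)\ge(1-C\varepsilon)t$. Consequently, $\sigma_{\min}(J_t(x_0))\ge1-C\varepsilon\ge1/2$. Finally, $\|J_t\|\le\kappa\le2$. ∎

A direct application of Gronwall's inequality now bounds the distortion of $\Psi_t$ by $Ct^{C\varepsilon}$. To obtain the correct exponent $\varepsilon^2$, we use the orthogonality of the range of $J_t^+$ to $\ker J_t$.

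**Lemma 2.** *The maps $\Psi_t$ are diffeomorphisms of $\mathbb R^n$. For $t\ge1$ and all $x$, we have $\|D^2V_t(x)\|\le Ct^{-2}$ and*

$$\|\Psi_t'(x)^{\pm1}\|\le\Lambda(t):=C(1+\varepsilon\ln t)\,t^{C\varepsilon^2}. \tag{13}$$

**Proof.** By Lemma 1, $V_t$ is smooth and bounded, so its flow exists for all $t\ge0$. Differentiating $J_t^+=J_t^T(J_tJ_t^T)^{-1}$ shows that $DJ_t^+$ and $D^2J_t^+$ satisfy the bounds (11) as well. The product rule then gives the estimate for $D^2V_t$.

Let $\xi(t)=\Psi_t'(x)\xi(0)$ with $\xi(0)\ne0$, and evaluate all matrices at $\Psi_t(x)$. By (10), the vector $w=J_t\xi(t)$ does not depend on $t$. The variational equation is

$$\dot\xi=-J_t^+(D\dot F_t)\xi-(DJ_t^+[\xi])\dot F_t .$$

The row vector $\xi^TJ_t^+=w^T(J_tJ_t^T)^{-1}$ has norm at most $4\|w\|$. Thus Lemma 1 yields

$$\left|\frac{d}{dt}\|\xi\|\right|\le\frac{C}{t+\varepsilon}\big(\varepsilon\|w\|+\varepsilon^2\|\xi\|\big).$$

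Moreover, $\|w\|\le2\min\{\|\xi(0)\|,\|\xi(t)\|\}$. We apply Gronwall's inequality forward and backward in $\tau=\ln(1+t/\varepsilon)$. Both $\|\xi(t)\|/\|\xi(0)\|$ and its reciprocal are then at most $(1+C\varepsilon\tau)e^{C\varepsilon^2\tau}$. For $t\ge1$, we have $\tau\le\ln t+\ln(2/\varepsilon)$, and $\varepsilon\ln(2/\varepsilon)\le1$. This proves (13). ∎

We now normalize the flow at one point and let $t\to\infty$, as in classical linearization proofs [19]. We shall use the Hadamard–Lévy theorem [15]: a $C^1$ map $H:\mathbb R^n\to\mathbb R^n$ with $\|H'(x)^{-1}\|\le K(1+\|x\|)$ is a diffeomorphism of $\mathbb R^n$.

**Theorem 1.** *There are $c_n,C_n>0$ with the following property. If $F$ satisfies (3) and $\kappa(F)\le1+c_n$, then some completion of $F$ is a $C^1$ diffeomorphism, and*

$$\gamma(F)\le C_n(\kappa(F)-1).$$

**Proof.** The case $\kappa=1$ follows from Property 2, so we assume $\kappa>1$. We have $1+\varepsilon\ln t\le\min\{t^\varepsilon,\varepsilon^{-1}t^{\varepsilon^2}\}$ for $t\ge1$. Hence, for small $\varepsilon_n$,

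$$\Lambda(t)\le Ct^{1/6},\qquad\Lambda(t)\le C\varepsilon^{-1}t^{C\varepsilon^2}. \tag{14}$$

Set $M_t=\Psi_t'(0)$ and $\Theta_t(x)=M_t^{-1}(\Psi_t(x)-\Psi_t(0))$. Then $\partial_t\Theta_t'(x)=N_t(x)\Theta_t'(x)$, where

$$N_t(x)=M_t^{-1}\big[V_t'(\Psi_t(x))-V_t'(\Psi_t(0))\big]M_t .$$

From Lemma 2 and (14), we obtain

$$\|N_t(x)\|\le C\Lambda(t)^3t^{-2}\|x\|\le Ct^{-3/2}\|x\|\qquad(t\ge1).$$

Therefore $\Theta_t'$ and its inverse matrix converge locally uniformly as $t\to\infty$. Since $\Theta_t(0)=0$, the maps $\Theta_t$ converge to a $C^1$ map $\Theta$. For $t_x=(1+\|x\|)^2$, the integral of $\|N_t(x)\|$ over $[t_x,\infty)$ is at most $C$. Consequently,

$$\|\Theta'(x)^{\pm1}\|\le C\|\Theta_{t_x}'(x)^{\pm1}\|\le C\Lambda(t_x)^2. \tag{15}$$

The right-hand side is at most $C(1+\|x\|)^{2/3}$. Thus $\Theta$ is a diffeomorphism by the Hadamard–Lévy theorem.

By (10), $J_t(\Psi_t(0))M_t=J(0)$. Taylor's formula and (11) give

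$$F(x)-F(0)=F_t(\Psi_t(x))-F_t(\Psi_t(0))=J(0)\Theta_t(x)+O\big(t^{-1}\Lambda(t)^2\|x\|^2\big).$$

Letting $t\to\infty$, we obtain the global linearization

$$F(x)=F(0)+J(0)\Theta(x).$$

Let the rows of $Q$ form an orthonormal basis of $\ker J(0)$, and set $G=Q\Theta$. Then $H'=\binom{J(0)}{Q}\Theta'$, and the constant factor has its singular values in $[1,2]$. By (14) and (15), the condition (4) holds with $\gamma=C\varepsilon^2\le3C(\kappa-1)$. ∎

**Remark 2.** The gain from $\varepsilon$ to $\varepsilon^2$ has a counterpart in the square-summability conditions for Reifenberg parameterizations of a single set [5]. Here all level sets are straightened simultaneously, and the values of $F$ are preserved exactly.

The range of $\kappa$ in Theorem 1 depends on $n$. For unique solvability alone, we can give an explicit range that does not. We need a standard covering argument for maps of degree one (compare [7]).

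A contractible manifold $Z$ of dimension at least three is *simply connected at infinity* if every compact $K\subset Z$ lies in a compact $K'$ such that all loops in $Z\setminus K'$ contract in $Z\setminus K$.

**Lemma 3.** *Assume that $Z$ is a contractible $k$-manifold, $k\ge3$, and that $P:\mathbb R^k\to Z$ is a proper continuous map of degree $\pm1$. Then $Z$ is simply connected at infinity.*

**Proof.** Choose a closed ball $B\supset P^{-1}(K)$ and set $K'=K\cup P(B)$. Let $U$ be a component of $Z\setminus K'$, let $W$ be the component of $Z\setminus K$ containing it, and let $\pi:\widetilde W\to W$ be the universal covering.

Since its degree is nonzero, $P$ is onto. Hence $P^{-1}(U)$ is a nonempty subset of $\mathbb R^k\setminus B$, and $P$ maps the connected set $\mathbb R^k\setminus B$ into $W$. This set is simply connected, so $P$ lifts on it to a map $\widetilde P$ into $\widetilde W$.

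The restriction $\widetilde P:P^{-1}(U)\to\pi^{-1}(U)$ is proper. Its degree $d(\tilde y)$ is therefore constant on each component of $\pi^{-1}(U)$, oriented by $\pi$. Fix $y\in U$. Since $P^{-1}(y)$ is compact, only finitely many of the numbers $d(\tilde y)$ with $\pi(\tilde y)=y$ are nonzero. Their sum is $\pm1$.

Each component of $\pi^{-1}(U)$ contains exactly $N$ points above $y$, where $N\le\infty$ is the order of the image of $\pi_1(U)$ in $\pi_1(W)$. Thus $N$ is finite and divides $1$. Hence every loop in $U$ contracts in $W$. ∎

A smooth contractible $k$-manifold, $k\ge3$, that is simply connected at infinity is homeomorphic to $\mathbb R^k$. It is diffeomorphic to $\mathbb R^k$ if $k\neq4$. This is due to Stallings [18] for $k\ge5$ and to Freedman [8] for $k=4$. For $k=3$, it follows from [9] and Perelman's proof of the Poincaré conjecture.

**Theorem 2.** *Assume that $F$ satisfies (3) and $\kappa(F)<2/\sqrt3$. Then some completion of $F$ is a homeomorphism of $\mathbb R^n$. If $k\ne4$, it can be chosen to be a diffeomorphism.*

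**Proof.** By Remark 1, Lemma 3 and the results just quoted, it suffices to construct a proper map $P:\mathbb R^k\to Z$ of degree $\pm1$. After a translation, we have $0\in Z$. For $x\in Z$ and $1\le s\le3$, define $e_s(x)=\Phi(sx)$. Then $e_1$ is the identity. From (7) and $\|F(sx)\|\le\kappa(s-1)\|x\|$, we obtain

$$\|e_s(x)\|\ge(3-2\kappa)\|x\|\ge\tfrac12\|x\|. \tag{16}$$

Next, let $X$ equal $3x$ with probability $1/3$ and $0$ otherwise. Then (8) reads

$$\tfrac19\|F(3x)\|^2\le(1-\kappa^{-2})\big(2\kappa^2\|x\|^2-\tfrac29\|F(3x)\|^2\big).$$

That is, $\|F(3x)\|\le\theta\|x\|$, where

$$\theta^2=\frac{18\kappa^2(\kappa^2-1)}{3\kappa^2-2}.$$

The inequality $\theta<2$ is equivalent to $(3\kappa^2-1)(3\kappa^2-4)<0$, which holds by assumption. Hence, by (7),

$$\|e_3(x)\|\ge q\|x\|,\qquad q=3-\theta>1. \tag{17}$$

On the closed unit ball of $\mathbb R^k$, let $P$ be a smooth embedding into $Z$ with $P(0)=0$. Extend it continuously by

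$$P(3^jsu)=e_s\big(e_3^{\,j}(P(u))\big)\qquad(\|u\|=1,\ 1\le s\le3,\ j=0,1,\dots),$$

where $e_3^{\,j}$ is the $j$-th iterate. By (16) and (17),

$$\|P(3^jsu)\|\ge\tfrac12q^j\min_{\|v\|=1}\|P(v)\|>0 .$$

Thus $P$ is proper and $P^{-1}(0)=\{0\}$. Since $P$ is a local diffeomorphism at $0$, its degree is $\pm1$. ∎

## 4 Test problems without good completions

In this section, $c$ and $C$ denote positive absolute constants.

### 4.1 Problems with a condition number close to one

The construction has two ingredients. The first is a Koch-type solution curve that is much longer than its chord. Its corners have angles of order $a$, but the norm of the gradient changes only by $O(a^2)$.

**Lemma 4.** *There is $a_0\in(0,1/2]$ with the following property. For $0<a\le a_0$, there are arbitrarily large numbers $\rho$ and smooth functions $f:\mathbb R^2\to\mathbb R$ such that:*

1. *$f(x,y)=y$ outside the disc of radius $\rho$ about the origin;*
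2. *$\big|\|\nabla f\|-1\big|\le Ca^2\le\frac12$ and $\|\nabla^2f\|\le C$ everywhere;*
3. *the part of $f^{-1}(0)$ in that disc has length at least $\rho^{1+a^2/6}$.*

**Proof.** We divide the proof into three steps.

(i) *The generator.* Given an oriented segment of length $\ell$, take positively oriented Cartesian coordinates $(x',y')$ centered at its midpoint, with $x'$ along the segment. We call $\{|x'|+2a|y'|\le\ell/2\}$ the *diamond* of the segment, and $y'$ its *height function*.

Let $\Delta$ be the diamond of the segment from $v_0=(-\frac12,0)$ to $v_4=(\frac12,0)$. Set

$$r=\frac1{2+2\cos a},\qquad v_1=(r-\tfrac12,0),\quad v_2=(0,r\sin a),\quad v_3=(\tfrac12-r,0).$$

The four segments $[v_{i-1},v_i]$ have length $r$. Their diamonds $\Delta_i$, with height functions $y_i$, are the *children* of $\Delta$. We call $\Delta_2$ and $\Delta_3$ *tilted*.

We pass to the coordinates $(X,Y)=(x,ay)$. Then $\Delta=\{|X|+2|Y|\le\frac12\}$, and $\Delta_1,\Delta_4$ are its subsets

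$$\{|X\pm\tfrac{1-r}2|+2|Y|\le\tfrac r2\}.$$

As $a\to0$, we have $r\to\frac14$, and the vertices of $\Delta_2,\Delta_3$ converge to those of the parallelograms

$$\{|X\pm(\tfrac18+Y)|+2|Y|\le\tfrac18\}\subset\{|X\pm\tfrac18|+|Y|\le\tfrac18\}\subset\operatorname{int}\Delta .$$

Hence, for small $a$, the following statements hold in the coordinates $(X,Y)$:

- the tilted children have distance at least $c$ from $\partial\Delta$;
- nonconsecutive children have distance at least $c$ from each other;
- consecutive children meet only at their common vertex, with angular gaps at least $c$.

The two distance bounds also hold in the coordinates $(x,y)$, since $a\le1$.

Set $U=0$ outside $\operatorname{int}\Delta$, and $U=(y_i-y)/a$ on $\Delta_i$. Then $U=0$ on $\Delta_1\cup\Delta_4$. On the tilted children, $U$ is affine with

$$|U_X|=\frac{\sin a}{a}\le1,\qquad|U_Y|=\frac{1-\cos a}{a^2}\le1 .$$

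The definitions agree at $v_1,v_2,v_3$. By the three statements above, $U$ is $C$-Lipschitz in $(X,Y)$ on its domain. Extend it to the plane with the same Lipschitz constant, and set $g_1(x,y)=y+aU(x,ay)$. Then $g_1=y$ outside $\operatorname{int}\Delta$, $g_1=y_i$ on $\Delta_i$, and almost everywhere

$$|\partial_xg_1|\le Ca,\qquad|\partial_yg_1-1|\le Ca^2. \tag{18}$$

(ii) *The iteration.* Taking children repeatedly gives $4^j$ diamonds of generation $j$. We obtain $g_{j+1}$ from $g_j$ by replacing the height function in each of them with the corresponding rotated and scaled copy of $g_1$. The two functions agree on the boundary of that diamond. Thus $g_N$ is Lipschitz continuous, and (18) gives $\|\nabla g_N\|=1+O(a^2)$ almost everywhere, uniformly in $N$.

For almost every point $p$, the diamonds of generations at most $N$ that contain $p$ form a nested chain. By (18), $\nabla g_N(p)$ is within $Ca$ of the vector obtained by rotating $(0,1)$ through $\pm a$ once for each tilted diamond of this chain. The sign depends only on the diamond.

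Every tilted diamond of generation at most $N$ has distance at least $cr^N$ from the exterior of its parent. Hence, if $\|p-q\|<cr^N$, at most one tilted diamond contains $p$ but not $q$, and vice versa. Therefore, for almost all such pairs,

$$\|\nabla g_N(p)-\nabla g_N(q)\|\le Ca. \tag{19}$$

(iii) *The smoothing.* Fix an absolute constant $\ell_0\ge8$ with $c\ell_0>2$, and set $\lambda=\ell_0r^{-N}$. Let $f$ be the convolution of $\lambda g_N(\cdot/\lambda)$ with a fixed smooth even probability density supported in the unit disc. Then $\|\nabla^2f\|\le C$, and statement 1 holds with $\rho=\lambda/a$.

At each point, $\nabla f=\mathbb Ev$ for a random vector $v$ of norm $1+O(a^2)$. By (19), $\operatorname{Var}v=O(a^2)$. Thus $\|\nabla f\|^2=\mathbb E\|v\|^2-\operatorname{Var}v=1+O(a^2)$, which is statement 2.

After scaling, each diamond of generation $N$ has a base segment of length $\ell_0$. It contains the unit disc about every point of the middle half of this segment. Smoothing preserves affine functions, so $f$ vanishes on these $4^N$ disjoint middle halves. Finally, $1/r=4\cos^2(a/2)\le4e^{-a^2/4}$ implies

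$$\frac{\ln4}{\ln(1/r)}>1+\frac{a^2}6 .$$

Hence $4^N\ge\rho^{1+a^2/6}$ for all large $N$. ∎

A long solution curve alone does not suffice, because (3) allows $G'$ to be unbounded. The second ingredient turns the first row of $J$ through almost all directions. This will force a bound on $G'$.

**Lemma 5.** *For $0<\eta<1$, there are $R\ge1$ and a smooth map $T:\mathbb R^n\to\mathbb R^n$ such that:*

1. *$\|T(x)\|=\|x\|$ for all $x$, and $T(x)=x$ for $\|x\|\ge R$;*
2. *$\|T''\|\le1$, and all singular values of $T'$ lie in $[1-\eta,1+\eta]$;*
3. *every unit vector is within $\eta$ of the first row of $T'(x)$ for some $x$ with $\|x\|\le R$.*

**Proof.** Choose a smooth path $\Omega:\mathbb R\to SO(n)$, equal to $I$ outside $[0,1]$, whose first row passes within $\eta/2$ of every unit vector. For $T(x)=\Omega(\delta\ln\|x\|)x$, we have

$$T'(x)=\Omega+\delta\,\dot\Omega\,xx^T/\|x\|^2 .$$

For small $\delta>0$, the last term has norm at most $\eta/2$. The map $T$ is the identity for $\|x\|\le1$ and for $\|x\|\ge e^{1/\delta}$. Replacing $T$ by $\lambda T(\cdot/\lambda)$ with large $\lambda$ gives $\|T''\|\le1$. ∎

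**Theorem 3.** *For all $1\le m<n$ and $\kappa>1$, there is a smooth map $F:\mathbb R^n\to\mathbb R^m$ satisfying (3), with $\kappa(F)\le\kappa$, such that no $C^1$ completion of $F$ satisfies (3), whatever the constants are. Moreover,*

$$\gamma(F)\ge c\min\{\kappa-1,1\}.$$

**Proof.** (i) *The system.* Fix $0<a\le a_0$. For $j\ge1$, take $T_j$ and $R_j$ from Lemma 5 with $\eta_j=a^2/j$. Then take $f_j$ and $\rho_j$ from Lemma 4 so that

$$\rho_j^{a^2/6}\ge10jR_j,\qquad\rho_{j+1}\ge10\rho_j. \tag{20}$$

Set $f(x,y)=f_j(x-4\rho_j,y)$ on the disc of radius $\rho_j$ about $(4\rho_j,0)$, and $f(x,y)=y$ outside these disjoint discs. Define

$$F^0(x)=\big(f(x_n,x_1),x_2,\dots,x_m\big).$$

Let $p_j$ and $q_j$ be the points of the $x_n$-axis with $x_n=2\rho_j$ and $x_n=6\rho_j$. Let $\Gamma_j$ be the semicircle joining them in the part $x_1\ge0$ of the $(x_n,x_1)$-plane. Choose a maximal $3R_j$-separated set of centers $z$ in $\Gamma_j\cap\{x_1\ge2R_j\}$. Every point of $\Gamma_j$ is within $6R_j$ of a center.

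By (20), all the balls $B(z,R_j)$ are pairwise disjoint. They lie in the region where $x_1>0$ and $F^0(x)=\Pi x:=(x_1,\dots,x_m)$. We set

$$F(x)=\Pi\big(z+T_j(x-z)\big)\quad\text{on }B(z,R_j),\qquad F=F^0\quad\text{elsewhere}.$$

Then $F$ is smooth, its second derivative is bounded, and all singular values of $J$ are $1+O(a^2)$. Thus (3) holds and $\kappa(F)\le1+Ca^2$. We take $a^2=\min\{a_0^2,(\kappa-1)/C\}$.

Since $F_1>0$ on the balls, $F$ and $F^0$ have the same zero set $Z$. By Property 1, both $f^{-1}(0)$ and $f_j^{-1}(0)$ are diffeomorphic to a line. Outside its disc, $f_j^{-1}(0)$ consists of two rays of the horizontal axis. Hence the part of $f^{-1}(0)$ in the $j$-th disc lies on the arc between $p_j$ and $q_j$. Projecting onto the $(x_n,x_1)$-plane, we conclude that

$$\text{every path in }Z\text{ from }p_j\text{ to }q_j\text{ has length at least }\rho_j^{1+a^2/6}. \tag{21}$$

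(ii) *The standard assumptions.* Suppose that $H=(F,G)$ satisfies (3) with constants $c'$ and $L'$. Let $z$ be a center on $\Gamma_j$ and set $A=\|G'(z)\|$. Choose unit vectors $v\in\mathbb R^k$ and $u\in\mathbb R^n$ with $G'(z)^Tv=Au$. By Lemma 5, some $x$ with $\|x-z\|\le R_j$ satisfies $\|\nabla F_1(x)-u\|\le\eta_j$. Applying $H'(x)^T$ to the vector $(A,0,\dots,0,-v)$, we obtain

$$c'A\le\|A\nabla F_1(x)-G'(x)^Tv\|\le A\eta_j+L'R_j .$$

For large $j$, this gives $A\le2L'R_j/c'$. Consequently, $\|G'\|\le KR_j$ on $\Gamma_j$, with $K$ independent of $j$. Since $F(p_j)=F(q_j)=0$, we have

$$\|H(p_j)-H(q_j)\|\le2\pi KR_j\rho_j .$$

By the Hadamard–Lévy theorem, $H$ is a diffeomorphism, and $H^{-1}$ is $1/c'$-Lipschitz. The preimage of the segment $[H(p_j),H(q_j)]$ is therefore a path in $Z$ of length at most $2\pi KR_j\rho_j/c'$. By (20) and (21), its length is at least $10jR_j\rho_j$. This is a contradiction for large $j$.

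(iii) *The growth exponent.* Suppose that a completion $H$ is a $C^1$ diffeomorphism satisfying (4) with $\gamma<1$. We have $\sigma_{\min}(H')\le\|\nabla F_1\|\le\|H'\|$ and $\frac12\le\|\nabla F_1\|\le2$. Hence both $\|H'\|$ and $\|(H')^{-1}\|$ are $O((1+\|x\|)^\gamma)$. In particular, $\|H(p_j)-H(q_j)\|=O(\rho_j^{1+\gamma})$.

Let $s_j$ be the length of the preimage of $[H(p_j),H(q_j)]$. By (21), $s_j\ge\rho_j$, so this path stays in $\|x\|\le3s_j$. Hence $s_j=O(s_j^\gamma\rho_j^{1+\gamma})$. Using (21) again and letting $j\to\infty$, we obtain

$$(1+a^2/6)(1-\gamma)\le1+\gamma .$$

Therefore $\gamma\ge a^2/13$. This bound is trivial for $\gamma\ge1$, so the proof is complete. ∎

Theorems 1 and 3 together prove (5).

### 4.2 Problems without a uniquely solvable completion

We now show that the hypothesis of Theorem 2 cannot be weakened to $\kappa(F)<\infty$. We use three known facts.

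**(a)** For every $k\ge3$, there are a smooth contractible $k$-manifold $W$ not homeomorphic to $\mathbb R^k$, a diffeomorphism $h$ of $W$, and a compact set $K$ such that every compact subset of $W$ lies in $h^j(K)$ for all large $j$.

For $k=3$, take the Whitehead manifold [21]. It is $\bigcup_{j\ge0}h^j(K)\subset S^3$, where $K$ is an unknotted solid torus and $h$ is a diffeomorphism of $S^3$ for which $K$ lies in $\operatorname{int}h(K)$ as the Whitehead clasp. For $k\ge4$, take the interior of a compact contractible smooth manifold whose boundary is not simply connected [10, 12], and let $h$ translate outward along the open collar.

**(b)** If $W$ is a smooth contractible $k$-manifold, then $W\times\mathbb R$ is diffeomorphic to $\mathbb R^{k+1}$ (see [4, Theorem 1.3]).

**(c)** Two orientation-preserving smooth embeddings of a closed ball into a connected oriented manifold of the same dimension differ by a compactly supported diffeomorphism [14].

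The idea is to choose coordinates in (b) in which the equation becomes self-similar. The uniform bounds then follow from compactness. Self-similar geometries of Whitehead type were used for a different purpose by Semmes [17].

**Theorem 4.** *For all $m\ge1$ and $n\ge m+3$, there is a smooth map $F:\mathbb R^n\to\mathbb R^m$ satisfying (3), with $\kappa(F)<\infty$, such that no completion of $F$ is bijective.*

**Proof.** Take $W,h,K$ from (a), and identify $W\times\mathbb R$ with $\mathbb R^{k+1}$ by (b). Let $s(w,t)=t$, and let $B$ be a closed Euclidean ball about the origin that contains $K\times[-1,1]$.

For a large even $j$, set $\lambda=2^j$ and $\tau(w,t)=(h^j(w),\lambda t)$. Then $\tau$ preserves orientation, and

$$B\subset\operatorname{int}\tau(B),\qquad\bigcup_{i\ge0}\tau^i(B)=\mathbb R^{k+1},\qquad s\circ\tau=\lambda s .$$

Both $\tau^{-1}$ and $x\mapsto x/\lambda$ embed $B$ into its interior. By (c), there is a diffeomorphism $\chi$, compactly supported in $\operatorname{int}B$, with $\chi(x/\lambda)=\tau^{-1}(x)$ for $x\in B$. The diffeomorphism $\omega=\tau\circ\chi$ satisfies

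$$\omega(x/\lambda)=x\ \text{ for }x\in B,\qquad\omega=\tau\ \text{ outside }B,\qquad\omega^i(B)=\tau^i(B).$$

Hence the formulas

$$\Xi(x)=\omega^i(\lambda^{-i}x)\qquad(x\in\lambda^iB,\ i\ge0)$$

are consistent and define a diffeomorphism of $\mathbb R^{k+1}$. It is the identity on $B$, and $\Xi(\lambda x)=\omega(\Xi(x))$.

The function $f=s\circ\Xi$ has no critical points, and $f^{-1}(0)$ is diffeomorphic to $W$. For $x\notin B$, we have $\Xi(x)\notin B$, and therefore

$$f(\lambda x)=\lambda f(x),\qquad\nabla f(\lambda x)=\nabla f(x),\qquad\nabla^2f(\lambda x)=\lambda^{-1}\nabla^2f(x). \tag{22}$$

Since $\lambda B$ is compact, $\|\nabla f\|$ is bounded above and away from zero, and $\nabla^2f$ is bounded. Thus

$$F(x)=\big(f(x_1,\dots,x_{k+1}),x_{k+2},\dots,x_n\big)$$

satisfies (3) with $\kappa(F)<\infty$, and $Z$ is diffeomorphic to $W$. A bijective completion would be a homeomorphism by invariance of domain. By Remark 1, $W$ would then be homeomorphic to $\mathbb R^k$, which is false. ∎

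**Remark 3.** By (22), $f\nabla^2f$ is bounded. Hence the merit function $\frac12\|F\|^2$ of this example is a Polyak–Łojasiewicz function with a globally Lipschitz gradient. So the non-Euclidean solution sets of [4, Corollary 1.7] can also occur under the Lipschitz assumption used in convergence analysis. For example, the Whitehead manifold occurs in $\mathbb R^4$.

## 5 Conclusions

Deleting equations from square systems that satisfy the standard assumptions does not produce all underdetermined systems that satisfy them. This holds for every $m<n$ and for every bound $\kappa>1$ on the condition number. The generalized Newton flow converges from every initial point for all the examples above. In contrast, every completion loses the standard assumptions in Theorem 3, and loses unique solvability in Theorem 4. For $\kappa$ near one, the condition number of the best completion grows in the worst case with an exponent of order $\kappa-1$, and the flow (9) attains this order.

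We have not determined whether $2/\sqrt3$ is the best constant in Theorem 2, or whether the constants in Theorem 1 can be chosen independently of $n$.

## References

1. E. L. Allgower and K. Georg, *Introduction to Numerical Continuation Methods*, SIAM, 2003.
2. J. Azzam and R. Schul, Hard Sard: quantitative implicit function and extension theorems for Lipschitz maps, *Geom. Funct. Anal.* 22 (2012).
3. S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, Affine approximation of Lipschitz functions and nonlinear quotients, *Geom. Funct. Anal.* 9 (1999).
4. N. Boumal, C. Criscitiello and Q. Rebjock, Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972 (2026).
5. G. David and T. Toro, Reifenberg parameterizations for sets with holes, *Mem. Amer. Math. Soc.* 215 (2012).
6. N. Dewaele and N. Vannieuwenhoven, Which constraints of a numerical problem cause ill-conditioning?, arXiv:2305.11547 (2023).
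7. D. B. A. Epstein, The degree of a map, *Proc. London Math. Soc.* 16 (1966).
8. M. H. Freedman, The topology of four-dimensional manifolds, *J. Differential Geom.* 17 (1982).
9. L. S. Husch and T. M. Price, Finding a boundary for a 3-manifold, *Ann. of Math.* 91 (1970).
10. M. A. Kervaire, Smooth homology spheres and their fundamental groups, *Trans. Amer. Math. Soc.* 144 (1969).
11. X.-L. Luo and H. Xiao, Generalized continuation Newton methods and the trust-region updating strategy for the underdetermined system, arXiv:2103.05829 (2021).
12. B. Mazur, A note on some contractible 4-manifolds, *Ann. of Math.* 73 (1961).
13. J. Moser, On the volume elements on a manifold, *Trans. Amer. Math. Soc.* 120 (1965).
14. R. S. Palais, Extending diffeomorphisms, *Proc. Amer. Math. Soc.* 11 (1960).
15. R. Plastock, Homeomorphisms between Banach spaces, *Trans. Amer. Math. Soc.* 200 (1974).
16. P. J. Rabier, Ehresmann fibrations and Palais–Smale conditions for morphisms of Finsler manifolds, *Ann. of Math.* 146 (1997).
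17. S. Semmes, Good metric spaces without good parameterizations, *Rev. Mat. Iberoamericana* 12 (1996).
18. J. Stallings, The piecewise-linear structure of Euclidean space, *Proc. Cambridge Philos. Soc.* 58 (1962).
19. S. Sternberg, Local contractions and a theorem of Poincaré, *Amer. J. Math.* 79 (1957).
20. K. Tanabe, Continuous Newton–Raphson method for solving an underdetermined system of nonlinear equations, *Nonlinear Anal.* 3 (1979).
21. J. H. C. Whitehead, A certain open manifold whose group is unity, *Quart. J. Math.* 6 (1935).
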